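# Equivalence in Linear Fractional Programming with a Subexponential Number of Pivots

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

A linear fractional program asks for the supremum of a ratio of affine functions on a polyhedron $R=\{x: Ax=b,\ x\ge 0\}$ on which the denominator is positive. There are two classical ways of solving it by pivoting. Martos [12] moves along the edges of $R$. Charnes and Cooper [5] pass to a linear program $P_L$ with one more variable $t$, whose feasible points with $t=0$ represent the unbounded directions of $R$. Wagner and Yuan [17] proved that the two methods make the same pivots when $R$ is bounded; see also Mond [14].

When $R$ is unbounded, an improving edge may be a ray along which the ratio stays away from its supremum. The method of Martos then fails, while the simplex method on $P_L$ continues through points with $t=0$. Cambini and Martein [4, Theorem 3.1] restored the equivalence by prescribing the starting vertex and the entering variable. With their choice, $t$ leaves the basis at the last pivot or not at all.

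Their rule is the parametric rule of Gass and Saaty [7], whose worst case is exponential [15, 8, 6]. With $m$ equations it can visit $2^m$ vertices (Remark 2.1). Parametric paths can even be exponentially long in the dimension for every choice of the auxiliary objective [2, 3].

For linear programs, other paths do much better. Improving paths of quasi-polynomial length exist [10, 11], and randomized rules need a subexponential expected number of pivots [10, 13]. For bounded $R$, these paths carry over to the fractional problem through [17]. For unbounded $R$ they need not, because nothing keeps them away from $t=0$. We know of no earlier subexponential bound for improving paths that preserve the equivalence on a general region.

In this paper we prove such a bound. Whenever the supremum is finite, the equivalence of [4] can be achieved, between the same first and last bases, by improving pivots that visit fewer than

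$$\sqrt m\;e^{\pi\sqrt{2m}}$$

bases (Theorem 3.1). The bound counts degenerate pivots, and it depends neither on the number of variables nor on the coefficients. The rule is deterministic. It solves auxiliary linear programs to select its pivots, and for rational data it takes polynomial time per pivot.

The start may be the one used in [4] or, more generally, any *level basis* as defined in § 2. Some restriction on the start is necessary: from an arbitrary vertex, the only successful improving path can be exponentially long (Theorem 3.2).

The idea of taking shortcuts inside common faces, and of counting sets with small intersections, goes back to Kalai's first subexponential estimates for paths on polyhedra [9]. Here the shortcuts join bases that are optimal for two values of a parameter, and this prevents an escape along a wrong ray. A second moment count over all intersection sizes gives the exponent $\pi\sqrt{2m}$, and bisection finds the shortcuts without tracing the long path.

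## § 2. The shortened algorithm

Our problem is

$$P:\qquad L=\sup_{x\in R} f(x),\qquad f(x)=\frac{cx+c_0}{dx+d_0},\qquad R=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}.$$

Here $A$ is an $m\times n$ matrix of rank $m\ge1$, $R\neq\emptyset$, and $dx+d_0>0$ on $R$. The region may be unbounded and degenerate. When $L$ is not attained, an *extremum ray* is an unbounded edge of $R$ along which $f$ tends to $L$.

A *basis* is a set $B$ of $m$ column indices with $A_B$ nonsingular. Its basic solution is $x^B$. For $j\notin B$, let $u^j$ be the vector of $\ker A$ whose $j$-th component is $1$ and whose other components outside $B$ are $0$. Put

$$\bar b=A_B^{-1}b,\qquad w^j=A_B^{-1}A_j,\qquad \bar c_j=cu^j,\qquad \bar d_j=du^j,\qquad \bar d_0=dx^B+d_0,$$

$$J=\{j\notin B:\bar d_j>0\}.$$

If $\bar d_j\ne0$, we call $\rho_j=\bar c_j/\bar d_j$ the *slope* of $j$ at $B$.

A *pivot on $k$* takes a feasible basis $B$ to a feasible basis $(B\setminus\{e\})\cup\{k\}$ with $w^k_e>0$. Feasibility of the new basis amounts to the usual minimum ratio test. The slope of the pivot is $\rho_k$.

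For a feasible basis $B$, any $x$ with $Ax=b$ and any real $\lambda$,

$$cx+c_0-\lambda(dx+d_0)=\bar d_0\,\bigl(f(x^B)-\lambda\bigr)+\sum_{j\notin B}(\bar c_j-\lambda\bar d_j)\,x_j. \tag{2.1}$$

A feasible basis is *$\lambda$-optimal* if $\bar c_j-\lambda\bar d_j\le0$ for all $j\notin B$. It is a *level basis* if it is $\lambda$-optimal for some $\lambda\ge f(x^B)$. In that case (2.1) shows that $L\le\lambda$ and that $x^B$ is an optimal level solution in the sense of [4].

If $L<+\infty$, the initial step of [4] produces a level basis. That step minimizes $dx$ and then maximizes $cx$ over the minimizers; unboundedness of the second problem would give $L=+\infty$. It ends with a basis at which all $\bar d_j\ge0$, and $\bar c_j\le0$ whenever $\bar d_j=0$. Such a basis is $\lambda$-optimal for all large $\lambda$.

The Cambini–Martein algorithm then pivots on an index $k\in J$ with

$$\rho_k=\max_{j\in J}\rho_j. \tag{2.2}$$

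We call a level basis *terminal* in either of two cases:

- *First kind:* $\rho_j\le f(x^B)$ for all $j\in J$.
- *Second kind:* some $k$ satisfying (2.2) has $\rho_k>f(x^B)$ and $w^k\le0$.

The first theorem collects the facts from [4, § 2] in the form that we need.

**Theorem 2.1.**

i) Let $B$ be $\lambda$-optimal and let $k$ satisfy (2.2). Then $B$, and every basis obtained from it by a pivot on $k$, is $\rho_k$-optimal. If also $\rho_k>f(x^B)$, then $f<\rho_k$ on $R$.

ii) A terminal basis $B$ of the first kind is $f(x^B)$-optimal, and $x^B$ solves $P$.

iii) At a terminal basis of the second kind, $L=\rho_k$ is not attained, and $\{x^B+\theta u^k:\theta\ge0\}$ is an extremum ray.

*Proof:* A $\lambda$-optimal basis is $\mu$-optimal whenever $\mu\le\lambda$ and $\mu\ge\rho_j$ for all $j\in J$. Indeed, the required inequality is immediate for $j\in J$, and for $\bar d_j\le0$ we have $\bar c_j-\mu\bar d_j\le\bar c_j-\lambda\bar d_j\le0$.

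For i), take $\mu=\rho_k$. The reduced cost of $k$ for the objective $c-\rho_kd$ is zero, so a pivot on $k$ leaves all its reduced costs unchanged. The last assertion of i) follows from (2.1).

For ii), take $\mu=f(x^B)$ and use (2.1).

In iii), the ray is an edge of $R$ and $f$ tends to $\rho_k$ along it, while $f<\rho_k$ on $R$ by i). ∎

**Remark 2.1.** The $m$-dimensional Klee–Minty cube has a standard form with $m$ equations. By [6, § 4.3], it carries linear functions $c,d$ such that each of its $2^m$ vertices is the only maximizer of $c-\lambda d$ for some $\lambda$. Choose one such $\lambda$ for each vertex, and let $\rho$ be smaller than all of them.

Add a variable with a zero column, with coefficient $\rho$ in the numerator and $1$ in the denominator. Take $d_0$ large, and then take $c_0$ so negative that $f<\rho$ at all vertices. The Cambini–Martein algorithm now visits all $2^m$ vertices before it finds the extremum ray.

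From now on we fix a level basis $B^1$. Ties are resolved by the standard perturbation

$$\hat b=b+A_{B^1}(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)^T,\qquad \hat c_j=\begin{cases}c_j,& j\in B^1,\\ c_j-\varepsilon^j,& j\notin B^1.\end{cases}$$

The *perturbed slopes* are $\hat\rho_j=\hat cu^j/\bar d_j$. The perturbation serves only to select the pivots, which are carried out on $P$ itself.

Over all bases, consider the components of $A_B^{-1}\hat b$, the numbers $\hat cu^j$, and the differences of two perturbed slopes. These are finitely many polynomials in $\varepsilon$. Fix $\varepsilon>0$ so small that each of them, unless it vanishes identically, has the sign of its lowest nonzero coefficient. Then:

(a) No component of $A_B^{-1}\hat b$ is zero, and a basis feasible for $\hat b$ is feasible for $b$.

(b) No number $\hat cu^j$ is zero, and the perturbed slopes at any one basis are distinct.

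(c) For two slopes $\rho,\rho'$, at the same or at different bases, $\hat\rho\ge\hat\rho'$ implies $\rho\ge\rho'$.

For (a), note that $A_B^{-1}A_{B^1}$ has no zero row. For (b), a nonzero $u\in\ker A$ has a nonzero component outside $B^1$, so $\hat cu$ is a nonzero polynomial. Apply this to $u^j$ and to $u^j/\bar d_j-u^k/\bar d_k$. For (c), the constant term of $\hat\rho-\hat\rho'$ is $\rho-\rho'$. By (a), every pivot for $\hat b$ is also a pivot for $P$.

Next fix a grid $\lambda_0>\lambda_1>\dots>\lambda_G$ with three properties:

- all perturbed slopes of all bases lie in $(\lambda_G,\lambda_0)$;
- no grid point is a perturbed slope;
- each interval $(\lambda_{g+1},\lambda_g)$ contains at most one value taken by a perturbed slope.

For a set $Z$ of columns containing a basis feasible for $\hat b$, consider

$$P(Z,g):\qquad \max\{(\hat c-\lambda_gd)x:\ Ax=\hat b,\ x\ge0,\ x_j=0\text{ for }j\notin Z\}.$$

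No basic variable and no nonbasic reduced cost of this problem vanishes. Hence, if it is bounded, it has exactly one optimal basis, which we denote by $B(Z,g)$. Deleting nonbasic columns preserves optimality:

$$B(Z,g)\subseteq Z'\subseteq Z\quad\Longrightarrow\quad B(Z',g)=B(Z,g). \tag{2.3}$$

**Theorem 2.2.** Suppose that $B=B(Z,g)$ exists and $g<G$. Then one of the following holds.

i) $B(Z,g+1)=B$.

ii) $B(Z,g+1)$ is obtained from $B$ by a pivot on the index $k$ of largest perturbed slope in $J\cap Z$, and $\lambda_{g+1}<\hat\rho_k<\lambda_g$.

iii) The index $k$ of largest perturbed slope in $J\cap Z$ has $w^k\le0$, and $P(Z,h)$ is unbounded for all $h>g$.

In particular, if $B(Z,g)$ and $B(Z,g')$ exist, so does $B(Z,h)$ for $g\le h\le g'$.

*Proof:* The reduced costs $(\hat c-\lambda d)u^j$, $j\in Z\setminus B$, are negative at $\lambda_g$. As $\lambda$ decreases, such a cost changes sign only if $j\in J$, and then it does so at $\hat\rho_j$. If none changes sign before $\lambda_{g+1}$, we have i).

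Otherwise, by (b) and the choice of the grid, exactly one does. Its index $k$ has the largest perturbed slope in $J\cap Z$. If $w^k\le0$, the direction $u^k$ gives iii).

If not, pivot on $k$ for $\hat b$, and let $e$ be the leaving index. Its new reduced cost is $-(\hat\rho_k-\lambda)\bar d_k/w^k_e$, which is negative for $\lambda<\hat\rho_k$. At $\lambda=\hat\rho_k$ the other nonbasic reduced costs in $Z$ are unchanged, hence negative. They stay negative on $[\lambda_{g+1},\hat\rho_k)$, because this interval contains no perturbed slope. This gives ii). ∎

Let $E=\{1,\dots,n\}$. The values of $\lambda$ at which all perturbed nonbasic reduced costs of $B^1$ are negative form an open interval. It is nonempty by the choice of $\hat c$, and its finite ends are perturbed slopes. So it contains a grid point, and $B^1=B(E,g_0)$ for some $g_0$.

By Theorem 2.2 and (c), the bases $B(E,g)$, $g\ge g_0$, are those generated by rule (2.2), with ties resolved by the perturbation. By Theorem 2.1 i), each of them is $\lambda$-optimal for some $\lambda$.

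Call $g\ge g_0$ *open* if $B=B(E,g)$ exists, $J\ne\emptyset$, and the index $k$ of largest perturbed slope in $J$ has $\rho_k>f(x^B)$ and $w^k\not\le0$. These are the indices at which the Cambini–Martein algorithm has another pivot to make. The index $G$ is not open, since $J=\emptyset$ at $B(E,G)$ if that basis exists. Let $g_*\ge g_0$ be the first index that is not open.

**Theorem 2.3.**

i) The open indices are exactly $g_0,\dots,g_*-1$.

ii) The basis $B^*=B(E,g_*)$ exists and is terminal.

iii) If $\rho$ is a slope at any basis and $\lambda_{g_*}<\hat\rho<\lambda_{g_0}$, then $f<\rho$ on $R$.

*Proof:* Let $g$ be open, with selected index $k$, and let $g_0\le h<g$. If $B(E,h)=B(E,g)$, then $h$ is open. Otherwise the sequence leaves $B(E,h)$ by a pivot on its own selected index, with perturbed slope greater than $\lambda_g>\hat\rho_k$. By (c), the slope of that pivot is at least $\rho_k$, and $\rho_k>f$ on $R$ by Theorem 2.1 i). So $h$ is open again, which proves i).

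If $g_*=g_0$, then $B^*=B^1$ is a level basis and iii) is vacuous.

Suppose $g_*>g_0$. By Theorem 2.2, $B^*$ exists and comes from $B(E,g_*-1)$ by a pivot. Let $\rho^*$ be its slope. By Theorem 2.1 i), $B^*$ is $\rho^*$-optimal and $f<\rho^*$ on $R$, so $B^*$ is a level basis. Moreover $\hat\rho^*$ is the least perturbed slope above $\lambda_{g_*}$, so iii) follows from (c).

In both cases $B^*$ is a level basis and $g_*$ is not open, so $B^*$ is terminal. ∎

It remains to reach $B^*$ quickly. A *route* from $(B,g)$ to $(B',g')$, where $g\le g'$, is a sequence of bases from $B$ to $B'$ such that:

- all the bases are feasible for $\hat b$;
- each is obtained from the preceding one by a pivot on an index with $\bar d_k>0$;
- the perturbed slopes of these pivots decrease strictly and lie in $(\lambda_{g'},\lambda_g)$.

A route ending at $(B',g')$, followed by one starting there, is again a route.

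A *span* is a triple $(Z,g,g')$, $g\le g'$, such that $B=B(Z,g)$ and $B'=B(Z,g')$ exist and $Z=B\cup B'$. Its *order* is $\delta=|B\setminus B'|$. Thus $|Z|=m+\delta$ and $\delta\le m$.

Define $q_0=0$ and

$$q_\delta=\prod_{j=1}^{\delta-1}\Bigl(1+\frac{2m}{j^2}\Bigr)\quad(\delta\ge1),\qquad v(\delta)=(2\delta+1)\,q_{\delta+1}+2m\,q_\delta\quad(\delta\ge0).$$

The function $v$ is increasing and $v(0)=1$. Also $v(j)=(j+1)^2q_{j+1}-j^2q_j$, so

$$\sum_{j=0}^{\delta-1}v(j)=\delta^2q_\delta. \tag{2.4}$$

Euler's product $\prod_{j\ge1}(1+a^2/j^2)=\sinh(\pi a)/(\pi a)$ gives, for $\delta\le m$,

$$v(\delta)\le(4m+1)\,\frac{\sinh(\pi\sqrt{2m})}{\pi\sqrt{2m}}<\sqrt m\,e^{\pi\sqrt{2m}}. \tag{2.5}$$

**Theorem 2.4.** For every span $(Z,g,g')$ of order $\delta$, there is a route from $(B(Z,g),g)$ to $(B(Z,g'),g')$ with at most $v(\delta)$ bases.

*Proof:* We use induction on $\delta$. For $\delta=0$ a single basis suffices. Let $\delta\ge1$ and $q=q_\delta\ge1$. For $h,h'\in[g,g']$ write

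$$C(h)=B(Z,h),\qquad \Delta(h,h')=|C(h)\setminus C(h')|\le\delta.$$

By (2.3), for $h\le h'$ the triple $(C(h)\cup C(h'),h,h')$ is a span of order $\Delta(h,h')$. Whenever this order is less than $\delta$, induction gives a route from $(C(h),h)$ to $(C(h'),h')$ with at most $v(\Delta(h,h'))-1$ pivots. We call it a *shortcut*.

*Choice of marks.* We select indices $a_0<a_1<\cdots$, beginning with $a_0=g$. Given $a_0,\dots,a_\kappa$, call $h\in[a_\kappa,g']$ *$\kappa$-near* if for some $\nu\le\kappa$

$$\Delta(a_\nu,h)<\delta\qquad\text{and}\qquad v(\Delta(a_\nu,h))\le(\kappa+1-\nu)\,q. \tag{2.6}$$

The index $a_\kappa$ is $\kappa$-near, because $v(0)=1\le q$. If $g'$ is $\kappa$-near, stop and put $K=\kappa$.

Otherwise bisect $[a_\kappa,g']$, always keeping a left end that is $\kappa$-near and a right end that is not. This requires no monotonicity of the property. It yields an $h$ such that $h$ is $\kappa$-near and $h+1$ is not. Put $a_{\kappa+1}=h+1$. Since the marks increase, the process stops.

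*Construction of the route.* We claim that $(C(a_\kappa),a_\kappa)$ is reached from $(C(g),g)$ by a route with at most $\kappa q$ pivots. This is clear for $\kappa=0$. For $a_{\kappa+1}=h+1$, take $\nu$ as in (2.6). Follow the route to $a_\nu$, then the shortcut from $a_\nu$ to $h$, and then the step from $C(h)$ to $C(h+1)$ given by Theorem 2.2. The number of pivots is at most

$$\nu q+\bigl((\kappa+1-\nu)q-1\bigr)+1=(\kappa+1)q.$$

Since $g'$ is $K$-near, the same construction without the last step reaches $(C(g'),g')$ in at most $(K+1)q-1$ pivots. This route has at most $(K+1)q$ bases.

*Number of marks.* If $\nu<\kappa$, then $a_\kappa$ is not $(\kappa-1)$-near. As $v$ is increasing and $\Delta$ is symmetric, for all $\nu,\kappa$ and all $0\le j<\delta$,

$$\Delta(a_\nu,a_\kappa)\le j\quad\Longrightarrow\quad|\kappa-\nu|\,q<v(j).$$

For fixed $\nu$ and $j$, at most $1+2v(j)/q$ values of $\kappa$ satisfy this.

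Let $Y_\kappa=Z\setminus C(a_\kappa)$, a set of $\delta$ elements. We have $|Y_\nu\cap Y_\kappa|=\delta-\Delta(a_\nu,a_\kappa)$, which is the number of $j\in\{0,\dots,\delta-1\}$ with $\Delta(a_\nu,a_\kappa)\le j$. Therefore, by (2.4), for every $\nu$,

$$\sum_{\kappa=0}^K|Y_\nu\cap Y_\kappa|\le\sum_{j=0}^{\delta-1}\Bigl(1+\frac{2v(j)}q\Bigr)=\delta+2\delta^2.$$

For $e\in Z$, let $n_e$ be the number of indices $\kappa$ with $e\in Y_\kappa$. Then $\sum_e n_e=(K+1)\delta$, and the Cauchy–Schwarz inequality gives

$$\frac{(K+1)^2\delta^2}{m+\delta}\le\sum_{e\in Z}n_e^2=\sum_{\nu,\kappa}|Y_\nu\cap Y_\kappa|\le(K+1)(\delta+2\delta^2).$$

It follows that

$$K+1\le2\delta+1+2m+\frac m\delta\le(2\delta+1)\Bigl(1+\frac{2m}{\delta^2}\Bigr)+2m=\frac{v(\delta)}q. \tag{2.7}$$

So the route has at most $v(\delta)$ bases. ∎

The proofs above describe the following method.

**Shortened algorithm**

*Step 0:* Take a given level basis $B^1$, or find one by the initial step of [4]. If that step shows that $L=+\infty$, STOP.

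*Step 1:* Fix the perturbation and the grid. Read $g_0$ from the tableau of $B^1$. Find $g_*$ and $B^*$ by bisection, using Theorem 2.3 i).

*Step 2:* By (2.3), $(B^1\cup B^*,g_0,g_*)$ is a span. Perform the pivots of the route constructed for it in Theorem 2.4, expanding each shortcut only when it is reached. Call the resulting bases $B^1,\dots,B^\ell=B^*$.

*Step 3:* If $B^*$ is of the first kind, STOP with the optimal solution $x^{B^*}$. Otherwise STOP with $L=\rho_k$ and the extremum ray of Theorem 2.1 iii).

## § 3. On the equivalence

The Charnes–Cooper substitution $t=1/(dx+d_0)$, $y=tx$ leads to

$$P_L:\qquad \max\{cy+c_0t:\ Ay-bt=0,\ dy+d_0t=1,\ y\ge0,\ t\ge0\}.$$

Let $B$ be a feasible basis of $P$ and put $t_0=1/\bar d_0$. The equations of $P_L$ can be written as

$$y_B+\sum_{j\notin B}w^jy_j=\bar b\,t,\qquad \bar d_0t+\sum_{j\notin B}\bar d_jy_j=1.$$

Hence $B\cup\{t\}$ is a feasible basis of $P_L$. Its basic solution is $(t_0x^B,t_0)$ and its tableau is

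$$\begin{aligned}
y_B+\sum_{j\notin B}(w^j+t_0\bar d_j\bar b)\,y_j&=t_0\bar b,\\
t+\sum_{j\notin B}t_0\bar d_j\,y_j&=t_0,\\
cy+c_0t&=f(x^B)+\sum_{j\notin B}\bigl(\bar c_j-f(x^B)\bar d_j\bigr)y_j.
\end{aligned} \tag{3.1}$$

By a *simplex run* on $P_L$ we mean a sequence of pivots, each on a variable of strictly positive reduced cost, that ends at a tableau with no positive reduced cost.

In the main theorem, i)–iii) are the equivalence of [4, Theorem 3.1], now obtained for the shortened algorithm. Statements v) and vi) give its cost.

**Theorem 3.1.** Let $L<+\infty$, and let $B^1$ be any level basis, for instance the starting basis of [4]. Let $x^1,\dots,x^\ell$ be the basic solutions generated from $B^1$ by the shortened algorithm.

The same exchanges, made from $B^1\cup\{t\}$ and followed by at most one more pivot, form a simplex run on $P_L$. Its basic solutions $(y^1,t_1),\dots,(y^s,t_s)$ and the points $x^i$ have the following properties.

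i) $t_i>0$ and $x^i=y^i/t_i$ for $i=1,\dots,\ell$.

ii) $L$ is attained iff $s=\ell$. In this case $x^\ell$ solves $P$ and $(y^\ell,t_\ell)$ solves $P_L$.

iii) $L$ is not attained iff $s=\ell+1$. In this case an extremum ray leaves $x^\ell$ in the direction $u^k$ found in Step 3, and $(y^s,t_s)=(u^k/\bar d_k,\,0)$ solves $P_L$.

iv) $B^\ell$ is the basis at which the Cambini–Martein algorithm stops when started at $B^1$, with ties resolved as in § 2. Every nondegenerate pivot increases both $f$ and its denominator, and the slopes of the pivots are nonincreasing.

v) Degenerate pivots included,

$$\ell\le v\bigl(|B^1\setminus B^\ell|\bigr)<\sqrt m\;e^{\pi\sqrt{2m}}.$$

vi) For rational data, each successive pivot is found deterministically in time polynomial in the encoding length of $P$.

*Proof:* Statement v) is Theorem 2.4 together with (2.5).

Consider a pivot of Step 2 from $B=B^i$, with entering index $k$ and leaving index $e$. By the definition of a route and Theorem 2.3 iii),

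$$\bar d_k>0,\qquad \rho_k>f(x^i). \tag{3.2}$$

So the denominator and $f$ both increase in the direction $u^k$. The perturbed slopes decrease along the route, so the slopes are nonincreasing by (c). Since $B^\ell=B^*$, iv) follows.

By (3.2), the reduced cost of $y_k$ in (3.1) is positive. The entry of its column in the row of $y_e$ is $w^k_e+t_0\bar d_k\bar b_e>0$. The basis $B^{i+1}\cup\{t\}$ is feasible, because $B^{i+1}$ is. Hence exchanging $y_k$ and $y_e$ is an improving simplex pivot of $P_L$. The variable $t$ stays basic and positive, which gives i).

By Theorem 2.3 ii), $B^\ell$ is terminal. If it is of the first kind, Theorem 2.1 ii) shows that $x^\ell$ solves $P$ and that (3.1) has no positive reduced cost. The run then ends with $s=\ell$.

If it is of the second kind, $L=\rho_k$ is not attained and $u^k$ gives an extremum ray, by Theorem 2.1 iii). The reduced cost of $y_k$ is positive, and so is the entry $t_0\bar d_k$ in the row of $t$. Exchanging $y_k$ and $t$ gives

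$$y_k=1/\bar d_k,\qquad y_{B^\ell}=-w^k/\bar d_k\ge0,\qquad t=0.$$

This is therefore a simplex pivot, and it leads to $(u^k/\bar d_k,0)$. The homogeneous form of (2.1) with $\lambda=\rho_k$ reads

$$cy+c_0t=\rho_k+\bar d_0\bigl(f(x^\ell)-\rho_k\bigr)t+\sum_{j\notin B^\ell,\ j\ne k}(\bar c_j-\rho_k\bar d_j)\,y_j.$$

This is the new objective row. None of its reduced costs is positive, by Theorem 2.1 i), so the run ends with $s=\ell+1$. The two cases are exhaustive and exclusive, which proves ii) and iii).

We turn to vi). By Cramer's rule, the coefficients of the polynomials used to choose $\varepsilon$ have polynomially bounded encoding length. A number $\varepsilon$ of polynomial encoding length can therefore be fixed in advance. For the same reason we can compute a power of two $H\ge2$, of polynomial encoding length, that bounds the absolute values of the numerators and denominators of all perturbed slopes.

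Distinct perturbed slopes differ by at least $1/H^2$. We may thus take as grid the odd multiples of $1/(4H^2)$ in $[-H-1,H+1]$. This grid need not be stored, and $\log G$ is polynomially bounded.

One linear program decides whether $B(Z,g)$ exists and, if so, gives it as the support of the unique optimal solution. This takes polynomial time [16, Chapter 13]. Hence Step 1, and each bisection in Theorem 2.4, take polynomial time.

By (2.7), a span has at most $5m+1$ marks. Once they are known, we follow the indices $\nu$ of (2.6) backwards from $g'$. This lists the route as at most $5m+1$ shortcuts, separated by single pivots.

The recursion has depth at most $m$, and every span of positive order yields at least one pivot. So at most $m$ spans of positive order are opened before the first pivot or between two consecutive pivots, each at polynomial cost. ∎

**Remark 3.1.** The intermediate vertices of the shortened algorithm need not be optimal level solutions of $P$. Its pivots apply rule (2.2) only to a subset $Z$ of the columns.

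The two algorithms can also be combined. By Theorem 2.1 i), every basis visited by the Cambini–Martein algorithm is a level basis. One may therefore run that algorithm for any prescribed number of pivots, and call the shortened algorithm only if it has not yet stopped.

We now show that the hypothesis on the start cannot be dropped. From the vertex $(0,2)$ of the example in [4, Remark 2.2], no improving path leads to an extremum ray. One might still hope that a short improving path exists whenever some improving path does. The next theorem rules this out. Its construction starts from an iterated folding of an interval, a device familiar from deformed products [1].

**Theorem 3.2.** For every $r\ge1$ there is a problem $P$ with $m=4r+2$ equations and finite, unattained supremum, which has a vertex $x^0$ with the following property. Among the edge paths from $x^0$ along which $f$ does not decrease, exactly one ends at the origin of an extremum ray, and it has $2^r$ vertices.

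*Proof:* Use coordinates $p=(\xi_0,\dots,\xi_r,z_1,\dots,z_r)$, and write

$$\alpha_j=2\xi_{j-1}-\xi_j,\qquad \beta_j=2-2\xi_{j-1}-\xi_j.$$

Let $Q$ be the polytope defined by the $6r+2$ inequalities

$$0\le\xi_0\le1,\qquad \xi_j,\ \alpha_j,\ \beta_j\ge0,\qquad -1\le z_j\le\min(\alpha_j,\beta_j)\qquad(1\le j\le r).$$

Let $\Gamma\subset Q$ be the set on which $z_j=\min(\alpha_j,\beta_j)=0$ for all $j$. On $\Gamma$ we have $\xi_j=\min(2\xi_{j-1},\,2-2\xi_{j-1})$, so $\Gamma$ is parametrized by $\xi_0\in[0,1]$.

Choosing $z_j=\alpha_j=0$ or $z_j=\beta_j=0$ for each $j$ defines a face of $Q$. This face is the part of $\Gamma$ over one interval $[i/2^r,(i+1)/2^r]$. Thus $\Gamma$ is an edge path with vertices $p^0,\dots,p^{2^r}$, where $\xi_0=i/2^r$ at $p^i$.

Consider any edge of $Q$ at $p^i$. Suppose first that $z_j<\min(\alpha_j,\beta_j)$ at a relative interior point, for some $j$. At that point also $z_j>-1$, so $z_j$ alone can be moved in both directions within $Q$. The edge is then parallel to the $z_j$-axis, and $z_j$ decreases as it leaves $p^i$.

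Otherwise $z_j=\min(\alpha_j,\beta_j)\ge0$ along the whole edge, for all $j$. Then either the edge lies in $\Gamma$, or $\sum z_j>0$ at its other end. In the latter case we call it a *side edge*.

Put $\varphi=\xi_0+M\sum z_j$, where $M>0$ is so large that $\varphi\ge2$ at every vertex of $Q$ with $\sum z_j>0$. Let $\psi$ be an affine function that is nonnegative on $Q$ and vanishes there only at $p^{2^r}$. Put

$$\tau=1-\varphi-\eta\psi,$$

where $\eta>0$ is so small that $\tau(p^i)>0$ for all $i<2^r$.

Let $\sigma(p)$ be the vector of the $6r+2$ slacks of $p$. Since $Q$ is bounded, the cone generated by the vectors $(\sigma(p),1)$, $p\in Q$, is the nonnegative part of a subspace of $\mathbb R^{6r+3}$ of dimension $2r+2$. The functions $\varphi$ and $\tau$ extend linearly to this subspace. Intersecting the cone with $\tau=1$ gives

$$R=\{(\sigma(p),1)/\tau(p):\ p\in Q,\ \tau(p)>0\},$$

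a region in standard form with $4r+2$ independent equations.

Take $\varphi$ as numerator and the last coordinate as denominator. The denominator is positive on $R$, and $f=\varphi(p)$. The vertices and edges of $R$ correspond to those of $Q$ that meet $\{\tau>0\}$. An edge becomes unbounded exactly when $\tau\le0$ at one of its ends.

On $Q\cap\{\tau>0\}$ we have $\varphi<1$, and $\varphi$ tends to $1$ along the last edge of $\Gamma$. So $L=1$, and this edge gives an extremum ray with origin $p^{2^r-1}$.

A side edge at $p^i$, $i<2^r$, crosses $\tau=0$ at a point $p'\ne p^{2^r}$. It gives a ray along which $f$ tends to $1-\eta\psi(p')<1$, so it leads to no vertex and is not an extremum ray. All the remaining edges at $p^i$ decrease $\varphi$, except the forward edge of $\Gamma$.

Taking for $x^0$ the image of $p^0$, the only path as in the statement is the image of $p^0,\dots,p^{2^r-1}$. ∎

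## § 4. Concluding Remarks

The equivalence between the methods of Martos and of Charnes–Cooper on an unbounded region does not require the exponential path of the parametric rule. From a level basis it can be kept with $e^{O(\sqrt m)}$ improving pivots. From an arbitrary vertex, $2^{\Omega(m)}$ may be needed.

The result concerns the number of pivots. It does not give a faster way to compute $L$, which for rational data can already be obtained from $P_L$ in polynomial time. We do not know whether the same bound is achieved by a rule that solves no auxiliary linear programs.

We also do not know whether the exponent $\sqrt m$ is best possible. A bound polynomial in $m$ and $n$ would imply the polynomial Hirsch conjecture for polytopes. Indeed, given two vertices of a bounded region, choose $d$ to be minimized only at the first, $c$ to be maximized only at the second, $c_0=0$ and $d_0$ large. Any path as in Theorem 3.1 from the starting basis of [4] then joins the two vertices.
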